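# OPTIMAL POOLING OF TWO-SAMPLE STUDIES WITH A COMMON RELATIVE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $S$ independent two-sample studies, each with $n$ cases and $n_0$ controls. Every study has its own unknown continuous reference distribution, but all share one continuous, strictly increasing ROC curve. Put $m=n\wedge n_0$, $N=n\vee n_0$ and $D_\star=\sqrt{N\log(eS)}\wedge N$. For all $S,n,n_0$, we prove that the minimax $L^1$ risk for this curve is of order $(Sm)^{-1/2}+1/D_\star$. Pooling balanced studies thus gains at most a factor of order $\sqrt{\log(eS)}$ in the worst case, and the curve is not identified from studies of bounded size. For relative densities that are bounded below and Hölder of order $\alpha>1$, we also find the minimax quadratic risk, and attain it adaptively over any bounded range of $\alpha$. Testing behaves differently: if $m\ge2$ and $N\ge4$, the minimax $L^1$ separation from the diagonal is of order $(Sm)^{-1/2}+(Sm^2D_\star^3)^{-1/4}$. All the upper bounds use only ranks. All the lower bounds hold even if the studies differ only by location shifts.

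**Keywords:** Relative density, ROC curve, stratified two-sample problem, incidental parameters, minimax rates.

**AMS Subject Classification:** 62G05; 62G07; 62G10; 62G30.

## 1. Introduction

### 1.1. Statistical model

Let $X$ and $X_0$ be real variables with continuous cumulative distribution functions (c.d.f.) $F$ and $F_0$. The law of $F_0(X)$ compares them without reference to the scale of measurement. Its c.d.f. $R$ is the *relative c.d.f.*, its density $r$ is the *relative density*, and $u\mapsto1-R(1-u)$ is the ROC curve. We ask how well these functions can be recovered from several studies, each measured on its own scale.

For $s=1,\dots,S$, we observe cases $X_{s,1},\dots,X_{s,n}$ with c.d.f. $F_s$ and controls $X_{0,s,1},\dots,X_{0,s,n_0}$ with c.d.f. $F_{0,s}$. All the variables are independent, and
$$F_s=R\circ F_{0,s},\qquad s=1,\dots,S. \tag{1}$$
Here $R$ belongs to the set $\mathcal R$ of increasing homeomorphisms of $[0,1]$, and the baselines $F_{0,s}$ are arbitrary unknown continuous c.d.f. In the *shift submodel*, they are restricted to the form $F_{0,s}=F_0(\cdot-t_s)$. Throughout,
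$$m=n\wedge n_0,\qquad N=n\vee n_0,\qquad M=Sm,\qquad D_\star=\sqrt{N\log(eS)}\wedge N .$$

### 1.2. Motivation

Scale invariance is a main reason for using relative distributions (Handcock and Morris, 1999). Holmgren (1995) advocated them for comparing treatment effects measured on different scales. Model (1) also describes multicentre and matched diagnostic studies with a common ROC curve (see Janes and Pepe, 2009), and it is a natural setting for stratified rank tests (van Elteren, 1960).

For a single study, Chagny and Lacour (2015) obtained the optimal adaptive rate $(n^{-1}+n_0^{-1})^{2\alpha/(2\alpha+1)}$ for a relative density of smoothness $\alpha\ge1$. Recent work on one pair of samples includes Holzmann and Meister (2026) on density ratios and Stein and de Frutos (2026) on rank approximations of divergences. One might hope that $S$ studies are worth one study $S$ times larger. But each study brings a new nuisance function, so (1) is a nonparametric version of the problem of Neyman and Scott (1948).

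When $n=1$, the rank of the case among its controls follows a binomial mixture. Rates for that model were obtained by Tian et al. (2017) and Vinayak et al. (2019) in Wasserstein distance, by Lee and Kennedy (2026) for a smooth mixing density at a point, and by Kania et al. (2025) for testing. Logarithmic and saturated regimes like those below already appear in this literature.

The binomial lower bounds do not apply when $m\ge2$, because the law of the ranks is then nonlinear in $R$. For instance, two cases lie both below or both above two controls with probability $\frac13+2\int_0^1(R(u)-u)^2du$ (Lehmann, 1951). Studies with four observations therefore distinguish the diagonal from every other curve, however many moments the two curves share. To our knowledge, it was not known how much this nonlinear information helps.

### 1.3. Contribution and overview

We prove the following minimax rates. Apart from the stated assumptions, they hold for all $S,n,n_0$.

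| Problem | Assumptions besides (1) | Rate |
|---|---|---|
| Estimating $R$ in $L^1$ | none | $M^{-1/2}+D_\star^{-1}$ |
| Estimating $r$ in squared $L^2$ norm | $r$ bounded below and Hölder, $\alpha>1$ | $M^{-\frac{2\alpha}{2\alpha+1}}+\big(N\log(e+MN^{-\alpha-1/2})\big)^{-\alpha}+N^{-2\alpha}$ |
| Estimating $R$ in $L^1$ | as in the previous line | $M^{-1/2}+D_\star^{-\alpha-1}$ |
| Testing $R=id$ in $L^1$ | $m\ge2$, $N\ge4$ | $M^{-1/2}+(Sm^2D_\star^3)^{-1/4}$ |

For estimation, procedures built from linear rank statistics are thus optimal, and the nonlinear information does not improve the worst-case rate. For testing it does: the separation rate tends to zero as $S\to\infty$, even for fixed $N$.

The main step is Theorem 6. It bounds the distance between the laws of all the observations of a study under two oscillating relative densities with opposite phases. The law is periodic in the phase, and a random shift makes it slowly growing in a complex strip. Together these properties force it to be nearly constant in the phase.

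Section 2 introduces the estimators. Section 3 gives the estimation results and Section 4 the testing result. The proofs are in Section 5.

## 2. The collection of projection estimators

Exchanging cases and controls replaces $R$ by $R^{-1}$, which preserves $L^1$ distances in $\mathcal R$. We therefore describe the procedures for $n\le n_0$, so that $m=n$ and $N=n_0$.

### 2.1. Approximation spaces

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ for the scalar product and the $L^2$ and $L^1$ norms. On $[0,1]$ and on $\{0,\dots,\nu\}$, they refer to the uniform probability. Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, and $\Pi_D$ the orthogonal projection of $L^2([0,1])$ onto it.

Let $(\varphi_j)_{j\ge0}$ and $(\psi_{\nu,j})_{0\le j\le\nu}$ be the orthonormal polynomials, with positive leading coefficients, on $[0,1]$ and $\{0,\dots,\nu\}$ respectively. The operator $B_\nu h(u)=\mathbb E[h(\mathrm{Bin}(\nu,u))]$ satisfies
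$$B_\nu\psi_{\nu,j}=\lambda_{\nu,j}^{1/2}\varphi_j,\qquad \lambda_{\nu,j}=\prod_{i=1}^j\frac{\nu+1-i}{\nu+1+i}. \tag{2}$$
This is classical (see Derriennic, 1981), and a proof is recalled in Section 5.1.

Put $\Lambda_j=e^{4j^2/N}$. If $\nu\in\{N-1,N\}$ and $j\le(\nu+1)/2$, then
$$\lambda_{\nu,j}^{-1}\le\prod_{i\le j}\Big(1+\frac{4i}{\nu+1}\Big)\le\Lambda_j .$$
We use dimensions $1\le D\le(N+1)/2$. For $x\ge1$, let $D(x)$ be the largest of them with $\Lambda_D\le e^4x$. For any fixed $a>0$, we have $D(S^a)\asymp D_\star$.

### 2.2. Estimation on a fixed model

Let $K_{s,i}$ be the number of controls of study $s$ that lie below $X_{s,i}$. Given $F_{0,s}(X_{s,i})=u$, its law is $\mathrm{Bin}(N,u)$. Define
$$\hat a_j=\frac{\lambda_{N,j}^{-1/2}}{M}\sum_{s,i}\psi_{N,j}(K_{s,i}),\qquad \hat r_D=\sum_{j=0}^D\hat a_j\varphi_j .$$
By (2), $\hat r_D$ is unbiased for $\Pi_Dr$. This matters because a plug-in bias would not average out over the studies. Such series estimators were studied for discrete mixtures by Roueff and Rydén (2005).

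For $R$, we start from the average of the empirical relative c.d.f.,
$$\hat H(k)=\frac1M\sum_{s,i}\mathbf 1_{K_{s,i}\le k},\qquad 0\le k\le N-1 .$$
Its mean is $\mathbb E[R(\mathrm{Beta}(k+1,N-k))]=B_{N-1}^*R(k)$, where the star denotes the adjoint. Hence
$$\tilde R_D=\mathcal A_D\hat H,\qquad\text{where}\quad \mathcal A_Dh=\sum_{j<D}\lambda_{N-1,j}^{-1/2}\langle h,\psi_{N-1,j}\rangle\varphi_j,$$
is unbiased for $\Pi_{D-1}R$.

### 2.3. Risk of a projection estimator

Consider the seminorm
$$|g|_D=\sup\{\langle g,P\rangle:P\in\mathcal P_{D-1},\ \|P\|_\infty\le1\}\le\|g\|_1,$$
and put $v_D=M^{-1}(1+\Lambda_DN^{-1/2})$.

**Proposition 1.** *Let $n\le n_0$ and $1\le D\le(N+1)/2$. The following bounds hold with a numerical constant $C$.*

*(i) For every $R\in\mathcal R$,*
$$\mathbb E|\tilde R_D-R|_D\le C\sqrt{v_D}+C\sqrt{\Lambda_D/(SN)}, \tag{3}$$
$$\mathbb E\|\tilde R_D-\Pi_{D-1}R\|^2\le Cv_D+C\Lambda_DS^{-1}\|R-id\|^2. \tag{4}$$

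*(ii) Let $r$ be absolutely continuous with $r'\in L^2$, and put $\sigma^2=C(\|r\|_\infty^2+\|r'\|^2)/M$. For all real $t_1,\dots,t_D$,*
$$\mathrm{Var}\Big(\sum_{j=1}^Dt_j\hat a_j\Big)\le\sigma^2\sum_{j=1}^D\Lambda_jt_j^2. \tag{5}$$

## 3. Adaptive optimal estimation

In the minimax risks below, infima run over all measurable functions of the data. Suprema also run over the baselines.

### 3.1. The relative c.d.f. without smoothness

Take $D=D(S^{1/10})$ and fix an $L^1$-dense sequence in $\mathcal R$. Let $\hat R$ be its first element that minimizes $R'\mapsto|\tilde R_D-R'|_D$ to within $1/D$.

**Theorem 2.** *For all $S,n,n_0\ge1$, with numerical constants,*
$$\inf_{\check R}\sup_{R\in\mathcal R}\mathbb E\|\check R-R\|_1\asymp\frac1{\sqrt{Sm}}+\frac1{\sqrt{N\log(eS)}}+\frac1N .$$
*The estimator $\hat R$ attains this rate, and the lower bound holds in the shift submodel.*

Balanced studies of different sizes can be treated as well.

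**Corollary 3.** *Suppose instead that study $s$ has $N_s$ cases and $N_s$ controls, with $N_1\ge\dots\ge N_S\ge1$. Up to numerical constants, the minimax $L^1$ risk over $\mathcal R$ is $1/D_\circ$, where*
$$D_\circ=\max_{s\le S}\Big(\sqrt{N_s\log(es)}\wedge N_s\Big).$$

In the worst case, the whole collection thus improves on its largest study by a factor of order at most $\sqrt{\log(eS)}$.

### 3.2. Aggregation and oracle inequality

We now estimate $r$. Suppose $S\ge2$, and divide the studies into two groups of at least $\lfloor S/2\rfloor$ studies each. Fix $\eta>0$ and put $\bar D=D(M^\eta)\wedge M$. Cut $\{1,\dots,\bar D\}$ into the blocks $2^{k-1}<j\le2^k$, $k\ge0$.

Let $\hat r_{[k]}^{(1)}$ and $\hat r_{[k]}^{(2)}$ be the sum of $\hat a_j\varphi_j$ over block $k$, computed from the first and second group. Define
$$\hat r=1+\sum_k\Big(\text{orthogonal projection of }\hat r_{[k]}^{(2)}\text{ onto }\mathbb R\,\hat r_{[k]}^{(1)}\Big).$$
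This is linear aggregation, as in Rigollet and Tsybakov (2007). It needs no penalty constant.

**Proposition 4.** *Let $S\ge2$ and $n\le n_0$, and let $r$ be as in Proposition 1(ii). Then*
$$\mathbb E\|\hat r-r\|^2\le\min_{D=2^k\le\bar D}\Big\{\|r-\Pi_Dr\|^2+3\sigma^2D\Lambda_D\Big\}+C\sigma^2M^\eta\log(eM).$$

If $S=1$ and $m\ge2$, we first split the study into two studies of sizes $\lfloor n/2\rfloor,\lfloor n_0/2\rfloor$. If $S=m=1$, we take $\hat r=1$.

### 3.3. Optimality in the minimax sense

For $\alpha>1$ and $l=\lceil\alpha\rceil-1$, let $\|r\|_{C^\alpha}$ be the maximum of $\|r\|_\infty,\dots,\|r^{(l)}\|_\infty$ and of the Hölder seminorm of order $\alpha-l$ of $r^{(l)}$. For $L>1$, let $\mathcal H(\alpha,L)$ be the set of densities on $[0,1]$ with $r\ge1/L$ and $\|r\|_{C^\alpha}\le L$.

Exchanging the groups replaces $r$ by $r^\dagger=(R^{-1})'=1/(r\circ R^{-1})$. When $n>n_0$, we estimate $r^\dagger$ as above and project the result in $L^2$ onto the densities bounded below by $1/L$. Applying $\dagger$ to this projection defines $\hat r$.

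**Theorem 5.** *Let $\alpha>1$, $L>1$ and $T=M/N^{\alpha+1/2}$. For all $S,n,n_0\ge1$, with constants depending only on $(\alpha,L)$,*
$$\inf_{\check r}\sup_{r\in\mathcal H(\alpha,L)}\mathbb E\|\check r-r\|^2\asymp M^{-\frac{2\alpha}{2\alpha+1}}+\big(N\log(e+T)\big)^{-\alpha}+N^{-2\alpha}, \tag{6}$$
$$\inf_{\check R}\sup_{r\in\mathcal H(\alpha,L)}\mathbb E\|\check R-R\|_1\asymp M^{-1/2}+D_\star^{-\alpha-1}. \tag{7}$$
*The lower bounds hold in the shift submodel. The estimator $\hat r$ attains (6), with a constant that also depends on $\eta$, for every $\alpha>1$ such that $2\alpha+1<1/\eta$.*

For $S=1$, (6) reduces to the rate of Chagny and Lacour (2015). In general, the studies are worth one large study exactly as long as $Sm\lesssim N^{\alpha+1/2}$. Beyond this point the risk decreases logarithmically, and it finally stops at $N^{-2\alpha}$.

For $n=n_0=N\ge2$, (7) shows that a smooth ROC curve can be estimated at the rate $(SN)^{-1/2}$ if and only if $S\lesssim N^\alpha(\log N)^{\alpha+1}$.

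### 3.4. Indistinguishable relative densities

Let $\ell$ be the density on $\mathbb R$ with characteristic function $e^{-|\omega|}(1-|\omega|)_+$. For a density $f$, let $\mathbb P_f$ be the law of one study generated as follows. An unobserved shift $t$ is drawn from $\ell$. The controls then have density $\ell(\cdot-t)$, and the cases have density $f(\cdot-t)$.

**Theorem 6.** *Let $p\ge0$ be an integer, $D\ge p+1$, $0<\delta\le1/2$, and*
$$f_\pm(x)=\ell(x)\big(1\pm\delta\,\ell(x)^p\cos(Dx)\big).$$
*These are densities. There is $c_1>0$, depending only on $p$, such that for all $n,n_0\ge1$,*
$$\mathrm{TV}(\mathbb P_{f_+},\mathbb P_{f_-})\le3\theta(D),\qquad \theta(D)=e^{-c_1D^2/N}\,\mathbf 1_{D<3(p+1)N}.$$

No smallness of $n\delta^2$ is required, so each study may display the oscillation clearly. It is the phase that cannot be found. For $D\ge3(p+1)N$ the two laws are equal, and the relative density is not identified.

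The exact cancellation comes from band-limited modulation, as in the examples of Yellott and Iverson (1992) of functions with equal higher-order autocorrelations. A similar cancellation underlies Uhrig's decoupling sequences (Yang and Liu, 2008). Related obstructions occur for randomly shifted curves (Bigot and Gadat, 2010) and in trace reconstruction (Rivkin et al., 2025).

## 4. Optimal testing

Put
$$\varrho=M^{-1/2}+(Sm^2D_\star^3)^{-1/4}.$$
The risk of a test is the sum of its two maximal error probabilities, the baselines being unknown under both hypotheses.

**Theorem 7.** *Let $m\ge2$, $N\ge4$, $S\ge1$ and $\beta\in(0,1)$. There are $c,C>0$, depending only on $\beta$, with the following properties.*

*(i) A rank test of $R=id$ against $\|R-id\|_1\ge C\varrho$ has risk at most $\beta$.*

*(ii) Every test of $R=id$ against $\|R-id\|_1\ge c\varrho$ has risk at least $\beta$, even in the shift submodel.*

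For example, let $n=n_0=N$ and $S\asymp N^a$ with $a>0$. The estimation error of Theorem 2 is of order $(N\log N)^{-1/2}$ for every $a$. The separation rate is $(SN)^{-1/2}$ for $a\le3/2$, and $S^{-1/4}N^{-7/8}(\log N)^{-3/8}$ for $a>3/2$.

The test combines $\tilde R_D$ with a quadratic statistic computed inside each study. Let $n\le n_0$, and put
$$D=D(S^{1/10}),\qquad d=2\vee(D-1),\qquad n'=n\wedge\lfloor N/2\rfloor .$$
Then $d\asymp D_\star$, $n'\asymp n$, $n'\ge2$ and $d+n'\le N$.

In study $s$, the first $d$ controls cut the line into intervals. Merging the two unbounded ones leaves $d$ cells. Let $\zeta_{s,i}\in\mathbb R^d$ be the indicator vector of the cell of $X_{s,i}$ minus that of the cell of $X_{0,s,d+i}$. Set
$$W=\frac1S\sum_{s=1}^SW_s,\qquad W_s=\frac1{n'(n'-1)}\sum_{1\le i\ne j\le n'}\zeta_{s,i}\cdot\zeta_{s,j}.$$
Each $W_s$ is a quadratic closeness statistic (compare Chan et al., 2014) on a random partition. For a large constant $A$, we reject when
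$$\|\tilde R_D-\Pi_{D-1}id\|>A\varrho\qquad\text{or}\qquad W>Ad\varrho^2. \tag{8}$$
If $S$ is below a constant $S_0(\beta)$, we use instead the Kolmogorov–Smirnov test on one study.

## 5. Proofs

The constants $c,C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

### 5.1. Preliminary notations and results

#### 5.1.1. Notations and standard tools

Within a study, let $U_{(1)}<\dots<U_{(N)}$ be the ordered values of $F_{0,s}$ at the controls. They are uniform order statistics. Put $U_{(0)}=0$, $U_{(N+1)}=1$ and $\Delta_k=U_{(k+1)}-U_{(k)}$. The covariance formula for the Dirichlet law gives
$$\mathrm{Var}\Big(\sum_{k=0}^Nc_k\Delta_k\Big)\le(N+1)^{-2}\sum_{k=0}^Nc_k^2. \tag{9}$$
For $\nu\ge1$, Hoeffding's inequality gives
$$\mathrm{Var}\big(\mathbf 1_{\mathrm{Bin}(\nu,u)\ge l}\big)\le e^{-2(l-\nu u)^2/\nu}. \tag{10}$$
We also use the Jackson inequalities (DeVore and Lorentz, 1993, Chapter 7):
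$$\|g-\Pi_{D-1}g\|\le C\sup_{0<h\le1/D}\|g(\cdot+h)-g\|_{L^2(0,1-h)},\qquad \|r-\Pi_Dr\|\le CD^{-\alpha}\|r\|_{C^\alpha}. \tag{11}$$

*Proof of (2).* The adjoint of $B_\nu$ is $B_\nu^*g(k)=\mathbb E[g(\mathrm{Beta}(k+1,\nu-k+1))]$. Both operators preserve the degree $j\le\nu$ of a polynomial. They multiply its leading coefficient by $\prod_{i\le j}(\nu+1-i)$ and $\prod_{i\le j}(\nu+1+i)^{-1}$ respectively. By duality, $B_\nu\psi_{\nu,j}=c_j\varphi_j$ and $B_\nu^*\varphi_j=c_j\psi_{\nu,j}$ for some $c_j>0$. Comparing leading coefficients gives $c_j^2=\lambda_{\nu,j}$. □

#### 5.1.2. Three lemmas

The first lemma refines the generating function argument of Vinayak et al. (2019, Lemma 4.4), removing a polynomial factor.

**Lemma 8.** *If $B_\nu b=P\in\mathcal P_J$ with $1\le J\le\nu/2$, then $\max_k|b(k)|\le Ce^{2J^2/\nu}\|P\|_\infty$.*

*Proof.* We have $b(0)=P(0)$ and $b(\nu)=P(1)$. For $0<k<\nu$ and $|\phi|\le\pi$, put $u=k/\nu$, $a=ue^{i\phi}$, $a'=1-u$ and $\tau=2\sqrt{u(1-u)}\,|\sin(\phi/2)|$. Then
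$$\sum_lb(l)\binom\nu la^la'^{\,\nu-l}=(a+a')^\nu P\Big(\frac a{a+a'}\Big). \tag{12}$$
Bernstein's inequality states that $|P(z)|\le\|P\|_\infty\max_\pm|w\pm\sqrt{w^2-1}|^J$ for $z\in\mathbb C$ and $w=2z-1$. At $z=a/(a+a')$,
$$w\pm\sqrt{w^2-1}=\frac{(\sqrt a\pm i\sqrt{a'})^2}{a+a'},\qquad|\sqrt a\pm i\sqrt{a'}|^2\le1+\tau,\qquad|a+a'|^2=1-\tau^2 .$$
The modulus of (12) is therefore at most
$$\|P\|_\infty(1-\tau^2)^{(\nu-J)/2}(1+\tau)^J\le\|P\|_\infty\,e^{2J^2/\nu}e^{-\nu\tau^2/8}.$$
Taking the $k$th Fourier coefficient in $\phi$ gives
$$|b(k)|\binom\nu ku^k(1-u)^{\nu-k}\le C\|P\|_\infty e^{2J^2/\nu}\big(\nu u(1-u)\big)^{-1/2}.$$
By Stirling's formula, the binomial probability on the left is at least $c(\nu u(1-u))^{-1/2}$. □

**Lemma 9.** *For $R,R'\in\mathcal R$, we have $\|R-R'\|_1\le C|R-R'|_D+C/D$.*

*Proof.* Put $G=R-R'$. Let $\chi$ be 1-Lipschitz on $[-2,2]$, with $\chi'=\mathrm{sign}\,G$ almost everywhere on $[0,1]$. Convolve $\phi\mapsto\chi(2\cos\phi)$ with a Jackson kernel of degree at most $D$ and of order $D$. The result is 2-Lipschitz and equals $P(2\cos\phi)$, where $P\in\mathcal P_D$ and $\|\chi-P\|_\infty\le C/D$. When $2\cos\phi\in[0,1]$, we have $|\sin\phi|\ge\sqrt3/2$, so $|P'|\le2$ on $[0,1]$. Thus
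$$\|G\|_1=\int P'G-\int(\chi-P)\,dG\le2|G|_D+C/D.\qquad□$$

**Lemma 10.** *Let $\alpha>1$ and $q\in\mathcal H(\alpha,L)$. Then $q^\dagger\ge1/L$ and $\|q^\dagger-1\|_{C^\alpha}\le C\|q-1\|_{C^\alpha}$. Moreover, $\|\tilde q^\dagger-q^\dagger\|\le C\|\tilde q-q\|$ for every density $\tilde q\ge1/L$.*

*Proof.* Let $Q$ and $\tilde Q$ be the two c.d.f. We have $q^\dagger-1=((1-q)/q)\circ Q^{-1}$. For $k\ge1$, induction shows that $(q^\dagger)^{(k)}\circ Q$ is $q^{-2k-1}$ times a polynomial in $q,\dots,q^{(k)}$, each monomial of which contains a derivative of $q$. Since $Q^{-1}$ is Lipschitz, the first claims follow.

For the last one, the substitution $u=\tilde Q(v)$ gives
$$\|\tilde q^\dagger-q^\dagger\|^2=\int\Big(\frac1{\tilde q}-q^\dagger\circ\tilde Q\Big)^2\tilde q\le2\int\frac{(\tilde q-q)^2}{\tilde qq^2}+2\|(q^\dagger)'\|_\infty^2\|\tilde Q-Q\|_\infty^2 .$$
Both terms are at most $C\|\tilde q-q\|^2$. □

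By Lemma 10 and the invariance of $L^1$ distances, it suffices to prove the upper and lower bounds for $n\le n_0$. Indeed, our smooth alternatives will be arbitrarily close to 1 in $C^\alpha$, so their images under $\dagger$ stay in $\mathcal H(\alpha,L)$ and remain separated. An estimator of a c.d.f. is replaced by a nearly closest element of $\mathcal R$ before it is inverted. **Except in Section 5.5, we assume $n\le n_0$.**

### 5.2. Proof of Proposition 1

*(i)* For $0\le l\le N$, let $e_l(k)=\mathbf 1_{k\ge l}$ on $\{0,\dots,N-1\}$. Drop the index $\nu=N-1$. For $j<D$ we have $\lambda_j^{-1}\le1+\Lambda_D(1-\lambda_j)$. Hence, by (2) and (10),
$$\begin{aligned}\|\mathcal A_De_l\|^2&\le1+\Lambda_D\big(\|e_l\|^2-\|Be_l\|^2\big)\\&=1+\Lambda_D\int_0^1\mathrm{Var}\big(e_l(\mathrm{Bin}(N-1,u))\big)\,du\ \le\ 1+C\Lambda_DN^{-1/2}.\end{aligned} \tag{13}$$

Write $\hat H-\mathbb E\hat H=\xi+\xi_R$. Here $\xi$ is $\hat H$ minus its conditional mean given the controls. For a function $g$, $\xi_g(k)$ is the average over the studies of $g(U_{(k+1)})-\mathbb Eg(U_{(k+1)})$.

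Given the controls, $\hat H=M^{-1}\sum e_{K_{s,i}}$ is an average of independent terms. So (13) gives $\mathbb E\|\mathcal A_D\xi\|^2\le Cv_D$.

To prove (3), note that $\langle\mathcal A_Dh,P\rangle=\langle h,b\rangle$ whenever $Bb=P\in\mathcal P_{D-1}$. Lemma 8 then yields
$$|\mathcal A_Dh|_D\le C\Lambda_D^{1/2}\|h\|_1,$$
which is trivial for $D=1$. Next, $R(U_{(k)})=\int\mathbf 1_{U_{(k)}>u}\,dR(u)$. By Minkowski's inequality and (10),
$$\mathbb E\|\xi_R\|_1\le\frac1{N\sqrt S}\sum_{k=1}^N\int e^{-(k-Nu)^2/N}dR(u)\le\frac C{\sqrt{SN}}.$$
Since $|R-\Pi_{D-1}R|_D=0$, this proves (3).

To prove (4), write $\xi_R=\xi_{id}+\xi_G$ with $G=R-id$. The vector $(U_{(k+1)})_k$ equals $\sum_l\Delta_le_l$. So (9) and (13) give $\mathbb E\|\mathcal A_D\xi_{id}\|^2\le Cv_D$. Finally,
$$\mathbb E\|\mathcal A_D\xi_G\|^2\le\frac{\Lambda_D}{SN}\sum_{k=1}^N\mathbb EG(U_{(k)})^2=\frac{\Lambda_D}S\|G\|^2 .$$

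*(ii)* Put $h=\sum_jt_j\lambda_{N,j}^{-1/2}\psi_{N,j}$, so that $\|h\|^2\le\sum_j\Lambda_jt_j^2$. It suffices to bound the variance of $n^{-1}\sum_ih(K_{1,i})$.

Since $\mathbb P(K_{1,1}=k)\le\|r\|_\infty/(N+1)$, its expected conditional variance given the controls is at most $\|r\|_\infty\|h\|^2/n$. Its conditional mean is $\sum_kh(k)\int_{U_{(k)}}^{U_{(k+1)}}r$.

Let $r^*(u)=\sup_{v\ne u}|r(v)-r(u)|/|v-u|$. The Hardy–Littlewood maximal inequality gives $\|r^*\|\le C\|r'\|$. We can thus choose deterministic points $u_k\in[\frac k{N+1},\frac{k+1}{N+1}]$ with $\sum_kr^*(u_k)^2\le CN\|r'\|^2$. Write
$$\int_{U_{(k)}}^{U_{(k+1)}}r=r(u_k)\Delta_k+\rho_k,\qquad|\rho_k|\le r^*(u_k)\,\Delta_k\big(|U_{(k)}-u_k|+\Delta_k\big).$$
By (9), the first terms contribute a variance of at most $\|r\|_\infty^2\|h\|^2/N$.

The Beta moments $\mathbb E\Delta_k^4\le CN^{-4}$ and $\mathbb E|U_{(k)}-u_k|^4\le CN^{-2}$ give $\sum_k\mathbb E\rho_k^2\le CN^{-2}\|r'\|^2$. By the Cauchy–Schwarz inequality,
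$$\mathbb E\Big(\sum_kh(k)\rho_k\Big)^2\le C\|h\|^2\|r'\|^2/N.$$
Since $n\le N$ and $\|r\|_\infty\ge1$, (5) follows. □

### 5.3. Upper bounds for estimation

*Theorem 2.* Let $D=D(S^{1/10})$. If $S\le N^5$, then $v_D\le C/M$. Otherwise $v_D\le CS^{-9/10}/n$ and $S^{-2/5}\le N^{-2}$. In both cases,
$$v_D\le\frac CM+\frac C{n\sqrt S\,N^2}. \tag{14}$$
Also $\Lambda_D/(SN)\le C/(N\log(eS))$. By construction, $|\hat R-R|_D\le2|\tilde R_D-R|_D+1/D$. Lemma 9 and (3) give the result. □

*Corollary 3.* Let $s$ attain the maximum in $D_\circ$. Apply Theorem 2 to the first $s$ studies, each reduced to size $N_s$, and use $s\ge\log(es)$. □

*Proposition 4.* Let $r_{[k]}$ be the component of $r$ in block $k$. By Pythagoras' theorem, the squared error in this block is a sum of two terms.

The first is the squared distance from $r_{[k]}$ to $\mathbb R\hat r_{[k]}^{(1)}$. It is at most $\|r_{[k]}\|^2\wedge\|\hat r_{[k]}^{(1)}-r_{[k]}\|^2$. We use (5) for the blocks up to $D$, noting that each group has at least $S/3$ studies, and we use $\|r_{[k]}\|^2$ for the other blocks.

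The second is the squared projection of $\hat r_{[k]}^{(2)}-r_{[k]}$ on an independent direction. By (5), its mean is at most $3\sigma^2\Lambda_{\bar D}\le C\sigma^2M^\eta$.

There are at most $C\log(eM)$ blocks. Summing over them and adding $\|r-\Pi_{\bar D}r\|^2$ proves the claim. □

*Theorem 5, rate (6).* The conventions for $S=1$ change the rate by a bounded factor, so let $S\ge2$. The right side of (6) is of order $D_\alpha^{-2\alpha}$, where
$$D_\alpha=M^{1/(2\alpha+1)}\wedge\sqrt{N\log(e+T)}\wedge N .$$
Let $D$ be the largest power of two not exceeding $1\vee cD_\alpha$, with $4c^2=\eta\wedge\frac12$. Since $T\le M$, we have $D\le\bar D$. If $D>1$, then
$$\frac{D^{2\alpha+1}\Lambda_D}M\le\min\Big\{1,\frac{\log^{\alpha+1/2}(e+T)}T\Big\}(e+T)^{1/2}\le C.$$
The same bound is clear if $D=1$. With (11), the minimum in Proposition 4 is at most $CD_\alpha^{-2\alpha}$. The remainder is at most $CM^{-2\alpha/(2\alpha+1)}$ when $\eta<1/(2\alpha+1)$.

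*Theorem 5, rate (7).* Take $\check R(u)=\int_0^u\hat r_D$, with $D=D(S^a)$ and $a=1/(4\alpha+5)$. By Legendre's equation, the primitives $\int_0^u\varphi_j$, $j\ge1$, are orthogonal for the weight $1/(u(1-u))$, with squared norms $1/(j(j+1))$. Hence
$$\mathbb E\|\check R-R\|^2\le\sigma^2\sum_{j=1}^D\frac{\Lambda_j}{j^2}+\frac{\|r-\Pi_Dr\|^2}{D^2}\le Cv_D+CD_\star^{-2\alpha-2},$$
where we split the sum at $j=\sqrt N$. If $S^a\le\sqrt N$, then $v_D\le C/M$. Otherwise $v_D\le CS^{a-1}\le CN^{-2\alpha-2}$. □

### 5.4. Proof of Theorem 7(i)

Work on the scale $F_{0,s}$ and identify $0$ with $1$. The cells are then the arcs cut out of the circle by $d$ independent uniform points, and $G=R-id$ is a continuous function on the circle.

Let $\mathbf p$ and $\mathbf q$ be the vectors of cell probabilities of a case and a control. Put $\Theta=|\mathbf p-\mathbf q|^2$ and $\mu=\mathbb E\Theta$, where $|\cdot|$ is the Euclidean norm. We have $\mathbb EW=\mu$ and $\mathbb E|\mathbf q|^2=2/(d+1)$.

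*The mean.* Let $I$ be the arc that starts at the first control, and $G(I)$ the increment of $G$ over it. Its length $|I|$ has density $(d-1)(1-h)^{d-2}$ and is independent of its uniform starting point. With $\gamma(h)=\|G(\cdot+h)-G\|$, exchangeability gives
$$\mu=d\,\mathbb EG(I)^2=d\,\mathbb E\gamma(|I|)^2 .$$

The function $\gamma$ is even and subadditive. Put $\omega=\sup_{0\le h\le1/d}\gamma(h)$. Squaring $\gamma(h)\le\gamma(h')+\gamma(h-h')$ and averaging over $h'\in[0,1/d]$ gives $\omega^2\le6d\int_0^{1/d}\gamma^2$. Also $\gamma(h)\le(1+dh)\omega$ for $h\ge0$. Using (11), we obtain
$$\mu\ge cd\omega^2\ge c'd\|G-\Pi_{D-1}G\|^2,\qquad d\,\mathbb E\big[(1+d|I|)^2G(I)^2\big]\le Cd\omega^2\le C'\mu. \tag{15}$$

*The second moment of $\Theta$.* Let dist be the distance on the circle, and put
$$b=\iint(1-\mathrm{dist}(u,v))^d\,dR(u)\,dR(v)\le\mathbb E|\mathbf p|^2 .$$
An arc of length $1/d$ has squared $R$-mass at most $4b$. So $I$ has squared mass at most $4(1+d|I|)^2b$.

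Given $I$, the other $d-2$ points are independent and uniform outside $I$. Two points $u,v\notin I$ thus share a cell with probability at most $(1-\mathrm{dist}(u,v))^{d-2}\le4(1-\mathrm{dist}(u,v))^d$. Therefore
$$\mathbb E\big[|\mathbf p|^2\mid I\big]\le8(1+d|I|)^2\,\mathbb E|\mathbf p|^2 .$$
The same holds for $\mathbf q$. Since $\Theta\le|\mathbf p|^2+|\mathbf q|^2$, (15) yields
$$\mathbb E\Theta^2=d\,\mathbb E\big[G(I)^2\Theta\big]\le C\mu\,\mathbb E\big(|\mathbf p|^2+|\mathbf q|^2\big)\le C\mu(\mu+1/d).$$

*The variance of $W$.* Given the cells, the $\zeta_{s,i}$ are i.i.d., with mean $\mathbf p-\mathbf q$ and covariance $\Sigma\preceq\mathrm{diag}(\mathbf p+\mathbf q)$. The conditional variance of $W_s$ is
$$\frac4{n'}(\mathbf p-\mathbf q)^\top\Sigma(\mathbf p-\mathbf q)+\frac{2\,\mathrm{tr}\,\Sigma^2}{n'(n'-1)}\le C\frac{|\mathbf p+\mathbf q|\,\Theta}n+C\frac{|\mathbf p+\mathbf q|^2}{n^2}\le C\Theta^2+C\frac{\Theta+|\mathbf q|^2}{n^2}.$$
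Put $\tau=d\varrho^2$. The definition of $\varrho$ and the inequality $d^2\ge cN\ge cn$ give
$$\mathrm{Var}\,W\le\frac CS\Big(\frac1{dn^2}+\frac\mu{n^2}+\frac\mu d+\mu^2\Big)\le C\Big(\tau^2+\tau\mu+\frac{\mu^2}S\Big). \tag{16}$$
By (4) and (14), we also have
$$\mathbb E\|\tilde R_D-\Pi_{D-1}R\|^2\le C\varrho^2+CS^{-9/10}\|G\|^2. \tag{17}$$

*Conclusion.* If $G=0$, the test (8) rejects with probability at most $C/A^2$.

Now suppose $\|G\|_1\ge A'\varrho$, with $A'$ large compared with $A$. Then $\|G\|\ge A'\varrho$. Either $\|\Pi_{D-1}G\|\ge\|G\|/2$, or (15) gives $\mu\ge cA'^2\tau$. Apply Chebyshev's inequality, with (17) in the first case and (16) in the second. The test accepts with probability at most $C(A'^{-2}+S^{-9/10})$. This proves the claim for $S\ge S_0(\beta)$.

For $S<S_0$, we have $\|F_1-F_{0,1}\|_\infty\ge\|G\|_1\ge A'(S_0m)^{-1/2}$. The Kolmogorov–Smirnov test then succeeds for large $A'$, by the Dvoretzky–Kiefer–Wolfowitz inequality. □

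### 5.5. Proof of Theorem 6

The density $\ell$ is the convolution of the Cauchy and Fejér densities, so $0<\ell<1$. It is entire, and it inherits from the Cauchy density the bounds
$$|\ell^{(k)}(x+iy)|\le C_k\,\ell(x),\qquad x\in\mathbb R,\quad|y|\le1/2,\quad k\ge0. \tag{18}$$
The Fourier transform of a product of $k$ translates of $\ell$ vanishes outside $(-k,k)$. In particular,
$$f_\phi(x)=\ell(x)+\delta\,\ell(x)^{p+1}\cos(Dx+\phi)$$
is a density for every real $\phi$. The density of $\mathbb P_{f_\phi}$ on $\mathbb R^{n+n_0}$ is a trigonometric polynomial in $\phi$:
$$\pi_\phi(x)=\int\ell(t)\prod_{j\le n}f_\phi(x_j-t)\prod_{j>n}\ell(x_j-t)\,dt=\sum_{|k|\le n}\pi^{(k)}(x)e^{ik\phi}.$$

*Large frequencies.* Each $\pi^{(k)}(x)$ is a linear combination of integrals of $e^{-ikDt}$ against products of at most $3(p+1)N$ translates of the even function $\ell$. If $D\ge3(p+1)N$, these integrals vanish for $k\ne0$. Then $\pi_\phi$ does not depend on $\phi$.

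*Other frequencies.* Write $\phi=Dz$ and replace $t$ by $t+z$. This gives
$$\pi_{Dz}(x)=\int\ell(t+z)\prod_{j\le n}g_z(x_j-t)\prod_{j>n}\ell(x_j-t-z)\,dt, \tag{19}$$
where
$$g_z(x)=\ell(x-z)+\delta\,\ell(x-z)^{p+1}\cos(Dx).$$
The parameter $z$ no longer appears in the oscillating factor. By (18), both sides of (19) are holomorphic in $z=a+iy$ for $|y|<1/2$. So (19) holds throughout this strip.

By analytic continuation, $\int g_z=1$. By (18), $|g_z-g_a|\le C|y|\,\ell(\cdot-a)\le2C|y|\,g_a$. Therefore
$$\Big(\int|g_z|\Big)^2\le\int\frac{|g_z|^2}{g_a}=1+\int\frac{|g_z-g_a|^2}{g_a}\le1+Cy^2 .$$
The same bound holds for $\ell(\cdot\pm z)$. Integrating the modulus of (19) gives $\int|\pi_{Dz}|\le e^{CNy^2}$.

Now take the $k$th Fourier coefficient in $a$, with the appropriate sign for the imaginary part. We obtain
$$\int|\pi^{(k)}|\le e^{-|k|Dy+CNy^2},\qquad0\le y<1/2 .$$
If $D<3(p+1)N$, we may take $y=cD/N$ with $c$ small. For $k\ne0$, this gives $\int|\pi^{(k)}|\le\theta^{|k|}$, where $\theta=e^{-c_1D^2/N}$.

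The densities $f_+$ and $f_-$ correspond to $\phi=0$ and $\phi=\pi$. The total variation distance is thus at most $1\wedge\frac{2\theta}{1-\theta}\le3\theta$. □

### 5.6. A family of alternatives

The remaining lower bounds need many alternatives. Let $\kappa$ be a Meyer wavelet. It is a real Schwartz function, its integer translates are orthonormal, and its Fourier transform is supported in $\{2\pi/3\le|\omega|\le8\pi/3\}$.

Fix an integer $p\ge0$. Let $D$ be an integer above a large constant, and let $\delta>0$ be below a small constant. For $\varepsilon\in\{-1,1\}^D$, put
$$w_\varepsilon(x)=\sum_{k=1}^D\varepsilon_k\kappa(Dx-k),\qquad h_\varepsilon=\delta\,\ell^pw_\varepsilon,\qquad f_\varepsilon=\ell\,(1+h_\varepsilon).$$
Then $|w_\varepsilon^{(j)}|\le C_jD^j$. The Fourier supports show that $\int\ell h_\varepsilon=0$, so $f_\varepsilon$ is a positive density. Orthonormality and the decay of $\kappa$ give, for every $\varepsilon\in[-2,2]^D$,
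$$\int_{-1}^2w_\varepsilon^2\ge|\varepsilon|^2/D-C/D^2. \tag{20}$$

Under $\mathbb P_\ell$, the observations are $t+Y_j$, where $t$ and the $Y_j$ are i.i.d. with density $\ell$. The likelihood ratio is
$$\frac{d\mathbb P_{f_\varepsilon}}{d\mathbb P_\ell}=\mathbb E\Big[\prod_{j\le n}\big(1+h_\varepsilon(Y_j)\big)\,\Big|\,\text{data}\Big]=1+Z_\varepsilon+\mathbb E[V_\varepsilon\mid\text{data}]. \tag{21}$$
Here $Z_\varepsilon=\mathbb E[\sum_{j\le n}h_\varepsilon(Y_j)\mid\text{data}]$, and $V_\varepsilon$ collects the terms of degree at least two in the product. Put $\Gamma(\varepsilon,\varepsilon')=\int h_\varepsilon h_{\varepsilon'}\ell$. If $n\delta^2\le1$, then
$$\big|\mathbb E V_\varepsilon V_{\varepsilon'}\big|=\Big|\sum_{k\ge2}\binom nk\Gamma(\varepsilon,\varepsilon')^k\Big|\le Cn^2\,\Gamma(\varepsilon,\varepsilon')^2. \tag{22}$$

**Lemma 11.** *After decreasing $c_1$ if necessary, $\mathbb EZ_\varepsilon^2\le Cn\delta^2\theta(D)$.*

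*Proof.* We have
$$\mathbb E|Z_\varepsilon|=\int\Big|\int\ell(t)\sum_{j\le n}(\ell h_\varepsilon)(x_j-t)\prod_{k\ne j}\ell(x_k-t)\,dt\Big|\,dx .$$
The Fourier transform of $\ell h_\varepsilon$ vanishes on $|\omega|\le2D-p-1$. That of the product of the other factors vanishes outside $[-2N,2N]$. So $Z_\varepsilon=0$ if $D\ge3(p+1)N$.

Otherwise, write $\kappa=2\,\mathrm{Re}\,\kappa_+$, where $\kappa_+$ contains the positive frequencies. Two integrations by parts in its Fourier integral give $|\kappa_+(x+iy)|\le Ce^{-y}/(1+x^2)$ for $y\ge0$. Hence $\ell h_\varepsilon=2\,\mathrm{Re}\,g_+$, where $g_+$ is entire, $\int g_+=0$, and
$$|g_+(x+iy)|\le C\delta e^{-Dy}\ell(x),\qquad0\le y\le1/2.$$

Move the $t$-integral to the line $\mathbb R-iy$. With $a=g_+(\cdot+iy)/\ell$ and $b=\ell(\cdot+iy)/\ell$, we obtain
$$\mathbb E|Z_\varepsilon|\le C\,\mathbb E\Big|\sum_{j\le n}a(Y_j)\prod_{k\ne j}b(Y_k)\Big| .$$
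Under $\ell$, we have $\mathbb Ea=0$, $\mathbb Eb=1$ and $|b-1|\le Cy$. So $\mathbb E|b|^2\le1+Cy^2$ and $|\mathbb Ea\bar b|\le C\delta ye^{-Dy}$. The second moment of the sum is at most
$$\big(n\,\mathbb E|a|^2+n^2|\mathbb Ea\bar b|^2\big)(1+Cy^2)^{2N}\le Cn\delta^2e^{-2Dy+C'Ny^2}.$$
The choice $y=cD/N$ yields $\mathbb E|Z_\varepsilon|\le C\sqrt n\,\delta\,e^{-c'D^2/N}$.

By Jensen's inequality, $\mathbb EZ_\varepsilon^4\le Cn^2\delta^4$. We conclude with Hölder's inequality, $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. □

Revealing $t$ bounds the Kullback–Leibler divergence by $Cn\delta^2$. When $n\delta^2\le1$, we can also bound it by the $\chi^2$ divergence and use (21), (22) and Lemma 11. Together these give
$$\mathrm{KL}(\mathbb P_{f_\varepsilon},\mathbb P_\ell)\le Cn\delta^2\min\{1,\ \theta(D)+n\delta^2\}. \tag{23}$$

### 5.7. Lower bounds

We draw the shifts $t_1,\dots,t_S$ independently from $\ell$. The maximal risk in the shift submodel dominates the resulting average risk, and the data have law $\mathbb P_f^{\otimes S}$. Below, a large constant $A$ is chosen first, and then a small constant $c_0$.

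#### 5.7.1. Smoothness and separation

Let $f=\ell(1+\delta\ell^pw)$, where $w$ is $\pm\cos(D\,\cdot)$ or $w_\varepsilon$. With $u=\int_{-\infty}^x\ell$, the relative density is
$$r(u)=1+\delta(\ell^pw)(x).$$
Since $\partial_u=\ell^{-1}\partial_x$, (18) gives $\|(r-1)^{(k)}\|_\infty\le C\delta D^k$ for $k\le p$. For $p=\lceil\alpha\rceil$, interpolation yields $\|r-1\|_{C^\alpha}\le C\delta D^\alpha$. Thus $r\in\mathcal H(\alpha,L)$ when $\delta=c_0D^{-\alpha}$.

In both cases $\int_{-1}^2w^2\ge c$, so $\|r-1\|\ge c\delta$. The function $\chi(u)=(\ell w)(x)$ is $CD$-Lipschitz, and
$$\int_0^1\chi\,(r-1)\,du=\delta\int\ell^{p+2}w^2\,dx\ge c\delta.$$
Integrating by parts, we get $\|R-id\|_1\ge c\delta/D$.

The two members of the pair in Theorem 6 are symmetric about the uniform law. The distances between them are therefore twice these norms.

#### 5.7.2. The parametric term

Compare $r=1$ with $r(u)=1+c_0M^{-1/2}(2u-1)$, using one fixed baseline. The total divergence is at most $c_0^2$, and $\|R-id\|_1=c_0M^{-1/2}/6$. Le Cam's two-point method gives the term $M^{-1/2}$ in Theorem 2, in (7) and in Theorem 7.

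#### 5.7.3. Theorem 2, Corollary 3 and rate (7)

For $D\ge AD_\star$, we have
$$\theta(D)\le(eS)^{-c_1A^2}. \tag{24}$$
Indeed, either $D_\star^2=N\log(eS)$, or $D\ge AN$ and then $\theta(D)=0$.

Take $D=AD_\star$. By Theorem 6, the laws $\mathbb P_{f_\pm}^{\otimes S}$ are at total variation distance at most $3S\theta(D)\le1/2$. We apply Le Cam's method twice.

- With $p=0$ and $\delta=1/2$, it gives the bound $c/D_\star$ in Theorem 2.
- With $p=\lceil\alpha\rceil$ and $\delta=c_0D^{-\alpha}$, it gives $cD_\star^{-\alpha-1}$ in (7). It also shows that the risk in (6) is at least $cD_\star^{-2\alpha}$.

For Corollary 3, take $p=0$, $\delta=1/2$ and $D=AD_\circ$. As in (24), study $s$ contributes at most $3(es)^{-c_1A^2}$ to the total variation distance. The sum over $s$ is at most $1/2$, which gives the bound $c/D_\circ$. □

#### 5.7.4. Rate (6)

Use the family of Section 5.6 with $p=\lceil\alpha\rceil$ and $\delta=c_0D^{-\alpha}$. The Varshamov–Gilbert lemma provides at least $2^{D/8}$ sign vectors at mutual Hamming distance at least $D/8$. By (20), their relative densities are at distance at least $c\delta$ from one another and from 1.

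By Fano's method (Tsybakov, 2009, Theorem 2.5), the risk is at least $cD^{-2\alpha}$ as soon as $S\,\mathrm{KL}(\mathbb P_{f_\varepsilon},\mathbb P_\ell)\le Cc_0^2D$ for all $\varepsilon$.

By (23), this condition holds for $D=\lceil AM^{1/(2\alpha+1)}\rceil$, which gives the first term of (6). The third term follows from the bound $cD_\star^{-2\alpha}$ of Section 5.7.3. For the second term, there are three cases.

- If $T\le1$, it is at most $N^{-\alpha}\le M^{-2\alpha/(2\alpha+1)}$.
- If $T\ge N^{\alpha-1}$, then $S\le TN^{\alpha+1/2}$ gives $\log(eS)\le C\log(e+T)$, because $\alpha>1$. The bound $cD_\star^{-2\alpha}$ suffices.
- If $1<T<N^{\alpha-1}$, take $D=\lceil A\sqrt{N\log(e+T)}\rceil$. Then $\theta(D)\le1/T$, $n\delta^2\le N^{1-\alpha}\le1/T$ and $Sn\delta^2\le c_0^2TD$. So (23) gives Fano's condition. □

#### 5.7.5. Theorem 7(ii)

By Section 5.7.2, we may assume that the second term of $\varrho$ is the larger one, that is, $S\ge D_\star^3$. Use the family of Section 5.6 with
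$$p=0,\qquad D=\lceil AD_\star\rceil,\qquad\delta=c_0\big(D/(Sn^2)\big)^{1/4}.$$
Then $n\delta^2\le c_0^2\sqrt{2A}\le1$. Every alternative satisfies $\|R-id\|_1\ge c\delta/D\ge c'\varrho$.

Let $\mathcal K(\varepsilon,\varepsilon')$ be the scalar product in $L^2(\mathbb P_\ell)$ of two likelihood ratios (21). Consider the $\chi^2$ divergence of the uniform mixture of the laws $\mathbb P_{f_\varepsilon}^{\otimes S}$ from $\mathbb P_\ell^{\otimes S}$. It satisfies
$$1+\chi^2=\mathbb E_{\varepsilon,\varepsilon'}\,\mathcal K(\varepsilon,\varepsilon')^S,$$
where $\varepsilon$ and $\varepsilon'$ are independent and uniform.

Conditional expectation is a contraction, and $(x+y)^2\le2x^2+2y^2$. Hence, as positive semidefinite matrices indexed by the sign vectors,
$$\mathcal K\preceq\mathcal K',\qquad\mathcal K'(\varepsilon,\varepsilon')=1+2\,\mathbb EZ_\varepsilon Z_{\varepsilon'}+2\,\mathbb EV_\varepsilon V_{\varepsilon'} .$$
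By Schur's product theorem, the entrywise $S$th powers are ordered in the same way. With Lemma 11, (22) and (24), we obtain
$$1+\chi^2\le\mathbb E_{\varepsilon,\varepsilon'}\mathcal K'(\varepsilon,\varepsilon')^S\le e^{Cn\delta^2}\;\mathbb E_{\varepsilon,\varepsilon'}\exp\big(CSn^2\,\Gamma(\varepsilon,\varepsilon')^2\big).$$

By orthonormality of the translates of $\kappa$, the bilinear form $\Gamma$ has operator norm at most $\delta^2/D$. Given $\varepsilon$, the variable $\Gamma(\varepsilon,\varepsilon')$ is therefore a Rademacher sum with variance at most $\delta^4/D$, and it is sub-Gaussian with this variance. Since $Sn^2\delta^4/D=c_0^4$, the last expectation is at most $(1-2Cc_0^4)^{-1/2}$.

Thus $\chi^2\to0$ as $c_0\to0$, uniformly in $S,n,n_0$. Every test has risk at least $1-\sqrt{\chi^2}$, which exceeds $\beta$ for $c_0$ small enough. □
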